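# Online Generalized Steiner Tree with Arbitrarily Correlated Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online generalized Steiner tree (Steiner forest) problem in undirected graphs. Requests come from an arbitrarily correlated distribution, available only through a simulator that samples the future given the past. For fixed edge costs, we give a randomized polynomial-time algorithm whose expected cost is within a constant factor of the best online algorithm for the distribution, even a fractional one. The simulator may be off by 1/200 in total variation distance after every history, and the algorithm can also be made $O(\log n)$-competitive on every input of $n$ steps.

Suppose instead that all costs are multiplied over time by a known nondecreasing factor, which takes $s$ values between 1 and $\lambda$. With an exact simulator we obtain the ratio $O(\min\{s,1+\log\lambda\})$, in time polynomial in $\lambda$ and the input size. The previous bound in terms of $s$ was exponential.

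## 1 Introduction

An online algorithm often has some information about its future input. Mahdian, Nazerzadeh and Saberi [16] showed how to use such information safely. They combine an optimistic algorithm $\mathcal O$, which trusts an estimate of the input, with a pessimistic algorithm $\mathcal P$, which ignores it. One of their applications is the generalized Steiner tree problem, in which pairs of vertices arrive and must be connected by buying edges. They obtain a constant ratio when the estimate is right, and the ratio $O(\log n)$ of Berman and Coulston [3] on all inputs.

In that application the estimate is a single request sequence. A realistic forecast is a distribution over sequences, in which early requests carry information about later ones. The combination theorem of [16] still applies, but it is no longer clear what $\mathcal O$ should be, or what it should be compared with.

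**Example** In the diamond graph of Imase and Waxman [12], the requests reveal a hidden path of length 1 at finer and finer scales. If the path is uniformly random, every online algorithm pays $\Omega(\log n)$ in expectation, although it knows the distribution. If an early signal determines the path, an online algorithm can pay 1. The offline optimum is 1 in both cases.

The value of a forecast therefore depends on when information arrives, and the natural benchmark is the best online algorithm for the distribution. We show that this benchmark can be approximated within a constant factor, whatever the correlations.

We are given a connected undirected graph $G=(V,E)$ with positive integer edge lengths. The input has $n$ steps. Each step reveals arbitrary side information and at most one *request*, which is a pair of distinct vertices called *terminals*. The algorithm must connect the pair at once. Each edge costs its length, and purchases are permanent.

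**Definition 1** (Online optimum)**.** A *fractional* online algorithm maintains nondecreasing capacities $\xi_e\in[0,1]$ that support a unit flow for each request separately. It pays $\xi_e$ times the length of $e$ for every edge. For a finitely supported distribution $\mathcal D$ on inputs, $\mathrm{OPT}(\mathcal D)$ is the least expected cost of such an algorithm.

The benchmark knows $\mathcal D$ and has unlimited computing power. Its cost is at most that of the best integral online algorithm.

**Definition 2** (Simulator)**.** A *simulator* receives the first steps of an input and returns a random continuation, independently on each call. Its *error* is at most $\varepsilon$ if, after every history of positive probability, its output is within total variation distance $\varepsilon$ of the conditional distribution under $\mathcal D$.

Our main result, Theorem 4, is a randomized polynomial-time algorithm with expected cost $O(\mathrm{OPT}(\mathcal D))$, given a simulator of error at most $1/200$. The constant is absolute but very large, and we have not optimized it. The theorem has three consequences.

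- The algorithm can serve as $\mathcal O$ in [16], which adds a worst-case ratio of $O(\log n)$.
- Every fractional online algorithm is matched within a constant factor, on every input, by a randomized integral one. This is an existence statement.
- For multistage stochastic Steiner forest with $s$ stages, known uniform inflation and an exact simulator, we obtain the ratio $O(s)$. The running time is polynomial in the input size and the total inflation.

Constant ratios against the offline optimum are known for Steiner tree and related problems when requests are independent draws from a known distribution [7], and when correlations have bounded strength [6]. Kesselheim et al. [13] study arbitrarily correlated inputs for fractional problems, also against the offline optimum. The online benchmark was used for paging by Lund, Phillips and Reingold [15], and for matching by Papadimitriou et al. [17].

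Simulators are the usual access model in multistage stochastic optimization. The scheme of Swamy and Shmoys [19] takes time exponential in the number of stages. Recent gradient methods [4, 20] avoid this for packing and convex problems, with an additive error proportional to the horizon.

The closest work is that of Gupta and Kumar. They gave a constant ratio for two-stage Steiner forest [9] and the ratio $O(1)^s$ for $s$ stages [10]. For rooted Steiner tree, the ratio $O(s)$ was known [11]. For Steiner forest with a general forecast and many steps, we know of no earlier ratio better than the $O(\log n)$ obtained by ignoring the forecast.

Our algorithm grows balls around terminals, one scale at a time, as in [2, 3, 18]. The optimum must cross every ball. The logarithm in the worst-case analysis arises because later, smaller balls can cover the same part of the optimum again. To prevent this, we buy a constant number of paths whenever we open a ball, choosing them by a no-regret procedure. Roughly, either these paths keep a constant fraction of every crossing from being covered again, or they pass through so many separate regions of likely demand that the ball can be charged to those regions. This choice is related in spirit to the dominating distributions of [15], and the reach that we assign to a terminal resembles the lifetimes of [14].

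A difficulty specific to forests is that there is no root. Small components act as shortcuts for larger ones, so the metric in which balls grow changes with the input. Most of the analysis controls these changes.

Section 2 presents the part of the algorithm that does not use the forecast, and Section 3 presents the part that does. Section 4 computes the ratio. Section 5 derives the consequences.

## 2 Online Generalized Steiner Tree

We scale the lengths so that each exceeds 100, and regard each edge as a line segment. The algorithm may buy parts of edges. In reality it buys an edge only once it has bought all of it, which neither raises the cost nor changes which vertices are connected. A *component* is a connected component of the union of $V$ and the bought set. Let $\mathrm{OFF}$ be the cost of an optimal integral offline solution.

Put $K=200^2$. The algorithm opens *balls*, each with a level $q\ge0$ and a *size* $K^q$. Let $U_q$ be the union of the balls of level less than $q$ opened so far. Let $d_q(u,v)$ be the minimum, over paths from $u$ to $v$, of the length of the path outside $U_q$. The ball of level $q$ centered at a vertex $z$ is

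$$\{u: d_q(z,u)\le K^q\}.$$

This set is fixed when the ball is opened. A *$q$-component* is a component that contains the center of a ball of level $q$.

The algorithm is shown in Figure 1. The procedure $\mathrm{Join}_q(u,v)$ connects $u$ and $v$. The procedure Prepare is described in Section 3. Neither opens any balls.

> **Algorithm $\mathcal A$.** On a request $(x,y)$, for $q=0,1,2,\dots$:
>
> 1. If $d_q(x,y)\le100K^q$, call $\mathrm{Join}_q(x,y)$ and finish the request.
> 2. For $z=x$ and then $z=y$, if $z$ is not in a $q$-component:
>    - if a point $v$ of a $q$-component has $d_q(z,v)\le100K^q$, call $\mathrm{Join}_q(z,v)$;
>    - otherwise open the ball $B$ of level $q$ centered at $z$, and call $\mathrm{Prepare}(B)$.

*Figure 1: The algorithm for online generalized Steiner tree.*

The following facts are immediate.

- **(F1)** The distances $d_q$ never increase. A ball contains every older ball of lower level that it meets.
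- **(F2)** A $q$-component is a $q'$-component for every $q'<q$.
- **(F3)** When $z$ opens a ball of level $q$, its partner and every $q$-component are at $d_q$-distance more than $100K^q$ from $z$. In particular, balls of the same level are disjoint.

We now define $\mathrm{Join}_q(u,v)$. It does nothing if $u$ and $v$ are already connected. Otherwise it takes a path attaining $d_q(u,v)$. If $q=0$, it buys the path.

If $q>0$, it lists balls of level $q-1$ along the path. The list starts with the first such ball that the path meets. Each further entry is the first ball met after the path leaves the previous entry for the last time. If the centers of the listed balls are $c_1,\dots,c_a$, the procedure calls $\mathrm{Join}_{q-1}$ on each consecutive pair in $u,c_1,\dots,c_a,v$.

Let $\Lambda$ be the total size of all balls opened during the run. The following lemma is proved in Appendix A.

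**Lemma 1.** *The total length bought by Join is at most*

$$4\Lambda+\sum\bigl(d_q(u,v)+4K^q\bigr),$$

*where the sum is over the calls $\mathrm{Join}_q(u,v)$ made from outside Join, with each distance measured at the time of the call.*

## 3 Using the Forecast

Suppose that a ball $B$ has just been opened, with center $x$, level $i$ and size $\delta=K^i$. Let $D$ be the distance $d_i$ at this moment.

The connected components of the current set $U_i\cup V$ are called *pieces*. There are at most $|V|$ of them, and $D$ vanishes within each. In each piece $Z$ choose a ball of highest level among those forming it. Its size is the *width* $w(Z)$, and its center is the *hub* of $Z$. A piece without balls is a single vertex, which has width 0 and is its own hub.

### 3.1 Beads

Let $\sigma$ be the largest number of the form $\delta/2^a$ that is at most $\delta/(16|V|)$. Consider the region $D(x,\cdot)\le\delta/2$. In it we mark *sites*: all its vertices, and points along its edges at intervals of $D$-length at most $\sigma$. Each edge has $D$-length at most $\delta$ in this region, so polynomially many sites suffice.

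Put $h(Z)=w(Z)/200+\sigma$. A site $p$ is *clean* if $D(p,Z)>h(Z)$ for every piece $Z$.

Next we measure the future demand near a clean site. Fix a continuation of the input. For a terminal $z$ of a future request $(z,z')$, define its *reach* $r_z$ as the largest $K^q$ with

$$q<i\quad\text{and}\quad d_q(z,z')>100K^q,$$

using the current distances. Set $r_z=0$ if there is no such $q$. By (F1) and (F3), any ball of level less than $i$ that $z$ opens for this request has size at most $r_z$. Define

$$\psi(p,\rho)=\Bigl|\,[0,\rho]\cap\bigcup_{z:\,D(p,z)\le\rho}\bigl[D(p,z)-r_z,\ D(p,z)+r_z\bigr]\Bigr|, \tag{1}$$

where $z$ ranges over the terminals of future requests and $|\cdot|$ is Lebesgue measure.

We draw $O(\log|V|)$ fresh continuations from the simulator. For each clean site $p$, let $\rho(p)$ be the smallest $\rho\in\{\sigma,2\sigma,4\sigma,\dots,\delta/8\}$ for which the sample average of $\psi(p,\rho)$ is at least $\rho/30$. If there is none, let $\rho(p)=\delta/8$. No vertex is within distance $\sigma$ of a clean site, so $\rho(p)\ge2\sigma$.

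Call the samples *accurate* if each of these averages is within $\rho/60$ of the true conditional expectation. Since $0\le\psi(p,\rho)\le\rho$, a simulator of error $1/200$ causes a bias of at most $\rho/200$. By Hoeffding's inequality and a union bound, the samples are then accurate with probability at least $1/2$. Accurate samples give

$$\mathbb E\,\psi\bigl(p,\rho(p)/2\bigr)\le\frac{\rho(p)}{40},\qquad\text{and}\qquad \mathbb E\,\psi\bigl(p,\rho(p)\bigr)\ge\frac{\rho(p)}{60}\ \text{ if }\rho(p)<\frac\delta8, \tag{2}$$

where the expectations are over the true future.

Every site receives a *bead*, which is a closed neighborhood in the distance $D$.

- A clean site $p$ receives the *clean bead* with center $p$ and radius $2\rho(p)$.
- Any other site is within $h(Z)$ of some piece $Z$. It receives the bead of $Z$, which is centered at the hub and has radius $2h(Z)$.

Every bead has radius at most $\delta/4$, lies in $B$, and contains all points within distance $\sigma$ of its site.

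### 3.2 Chains

Let $b$ be the number of beads. A *chain* is a sequence of at most $b$ beads such that the first contains $x$, consecutive beads intersect, and the last contains a point at distance at least $\delta/2$ from $x$. A chain is *reduced* if its beads are distinct and only consecutive ones intersect. Every point lies in at most two beads of a reduced chain.

Any simple path $P$ from $x$ to its partner gives a reduced chain $\Gamma_P$. To obtain it, list the beads of the sites on $P$ until $P$ reaches distance $\delta/2$, and take a shortest subsequence that is a chain. The centers of the clean beads of $\Gamma_P$ lie on $P$.

To *trim* a chain, take a shortest subsequence that is a chain, and then its shortest prefix of total radius at least $\delta/4$. Such a prefix exists because the chain reaches distance $\delta/2$. Its total radius is at most $\delta/2$.

A set of points $Q$ *serves* the clean bead at $p$ if $D(p,Q)\le4\rho(p)$. Let $L(\Gamma,Q)$ be the sum of $\rho(p)$ over the clean beads in $\Gamma$ that $Q$ serves, counted with multiplicity.

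Put $k=10^5$. Given chains $\Gamma_1,\dots,\Gamma_k$, let $Q$ consist of $x$ and the centers of the clean beads of all the trimmed chains. Define $Q^{-l}$ in the same way, omitting $\Gamma_l$.

**Lemma 2.** *In polynomial time one can draw random chains $\Gamma_1,\dots,\Gamma_k$ such that, for every $l$ and every fixed chain $\Gamma$,*

$$\mathbb E\,L(\Gamma_l,Q^{-l})\le\mathbb E\,L(\Gamma,Q)+\delta/100 .$$

*Proof.* We use the Hedge algorithm [5]. With $X$ experts and any sequence of $T\ge\ln X$ loss vectors with entries in $[0,M]$, its average loss exceeds that of every expert by at most $O(M\sqrt{\ln X/T})$.

The experts are the chains. In each round, draw $k$ independent chains from the current distribution, and give each chain $\Gamma$ the loss $L(\Gamma,Q^{-k})$. We have $X\le b^{b+1}$ and $M\le b\delta$, so polynomially many rounds make the average regret at most $\delta/100$. The weight of a chain is a product over its beads, so we can sample chains by dynamic programming.

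Output the $k$ chains of a uniformly random round. Given the earlier rounds, $\Gamma_k$ is independent of $Q^{-k}$. Hence $\mathbb E\,L(\Gamma_k,Q^{-k})$ is the expected average loss of Hedge. Since $L(\Gamma,Q^{-k})\le L(\Gamma,Q)$, the claim holds for $l=k$. It holds for every $l$ by symmetry. □

To *buy* a trimmed chain, walk from $x$ to the center of its first bead, then to a point common to the first two beads, then to the second center, and so on. Each leg is a $D$-shortest path that meets each piece in at most one stretch.

Buy the parts of the walk that lie outside the pieces. For each stretch in a piece of width $K^j$, connect both of its ends to the hub with $\mathrm{Join}_{j+1}$. Afterwards $x$ is connected to all the bead centers and to the hubs of all visited pieces. Figure 2 summarizes the procedure.

> **Prepare$(B)$.**
>
> 1. Sample continuations and compute the beads.
> 2. Draw $k$ chains as in Lemma 2.
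> 3. Trim and buy each of them.

*Figure 2: The purchases made in advance.*

Let $w_B$ be the total width of the distinct pieces visited by the $k$ walks.

**Lemma 3.** *In every run, $\sum_B w_B\le\Lambda$, and the cost of $\mathcal A$ is $O(\Lambda+\mathrm{OFF})$.*

*Proof.* Suppose that a ball $Y$ defines the width of a piece visited for $B$. Its center lies in $B$ and is then connected to $x$. Consider a later ball $B'$ that contains this center. By (F2) and (F3), the level of $B'$ exceeds $i$. The corresponding piece for $B'$ therefore contains $B$, which is larger than $Y$. So $Y$ never defines the width of a visited piece again. This proves the first claim.

Each walk has $D$-length at most $\delta$. A piece lies in at most two beads of a trimmed chain, so the walk has at most four stretches in it. The resulting calls of Join have distance zero. The direct purchases for $B$, together with its terms in Lemma 1, thus amount to $O(k\delta+kKw_B)$.

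For $q\ge1$, each call of $\mathrm{Join}_q$ in Figure 1 that does anything merges two $(q-1)$-components. The number of these calls is at most the number of balls of level $q-1$, and each contributes at most $104K^q$ in Lemma 1. Calls that do nothing can be omitted.

At level 0 the first test in Figure 1 always fails, so there is at most one call for each distinct terminal. There are at most $\mathrm{OFF}/50$ such terminals. Lemma 1 completes the proof. □

We can now state the main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every undirected graph with fixed edge costs, every finitely supported distribution $\mathcal D$, and every simulator of error at most $1/200$, algorithm $\mathcal A$ has expected cost at most $C\cdot\mathrm{OPT}(\mathcal D)$. It uses polynomial time and polynomially many simulator calls.*

## 4 Computing the Ratio

By Lemma 3, the main task is to bound $\mathbb E\Lambda$. Fix an optimal fractional online algorithm, which we may take to be deterministic. Let $F$ be an optimal integral offline solution for the actual input. The flow relaxation has integrality gap at most 2 [1, 8], so

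$$\mathbb E\,\mathrm{OFF}\le2\,\mathrm{OPT}(\mathcal D).$$

Let $U_i^*$ be the set $U_i$ at the end of the run. The *fresh part* of a ball $B$ of level $i$ is $B\setminus U_i^*$. By (F3), the fresh parts of all balls are pairwise disjoint. Let $m_B$ be the final cost of the fractional algorithm within the fresh part of $B$, that is, the length of this part weighted by the final capacities.

A ball $Y$ of level $q<i$ is *charged* to $B$ in either of two cases.

- **Type 1.** $Y$ is opened after $B$, is contained in $B$, and is not contained in the set $U_i$ as it stands just before $Y$ is opened.
- **Type 2.** The center of $Y$ lies in $B$, and lies in no ball of the entire run whose level is strictly between $q$ and $i$.

We define a measure $\mu_B$ on $B$. It consists of the length of $F$ in the fresh part of $B$, together with a point mass at the center of each ball charged to $B$, equal to the size of that ball.

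**Lemma 5.** *In every run, $\sum_B m_B$ is at most the cost of the fractional algorithm, and*

$$\sum_B\mu_B(B)\le\mathrm{OFF}+2\Lambda.$$

*Proof.* The fresh parts are disjoint, so it suffices to show that $Y$ is charged at most once under each type. Under type 1, $B$ must have the lowest level above $q$ among the older balls containing $Y$. Under type 2, it must have the lowest level above $q$ among all balls containing the center of $Y$. In both cases $B$ is unique by (F3). □

For the next four lemmas, fix a ball $B$ and use the notation of Section 3. The distance $D$, the pieces and the reaches refer to the moment when $B$ was opened. The function $\psi$ is evaluated on the actual future.

A ball is *new* if it is opened after $B$ and has level less than $i$. New balls belong to later requests, because the current request has already passed those levels. The four lemmas hold in every run.

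Let $Y$ be a new ball. Let $g$ be a function that is 1-Lipschitz along edges and constant on each piece meeting $Y$. Call a value of $g$ on $Y$ *inherited* if $g$ takes it on such a piece, or on a new ball that is older than $Y$, has lower level, and is contained in $Y$.

**Lemma 6.** *If $Y$ has center $z$ and level $q$, then $g(Y)$ is an interval. On each side of $g(z)$, its values that are not inherited have measure at most $K^q$.*

*Proof.* The image is an interval because $Y$ is connected. Take a point of $Y$ where $g$ is largest. It is joined to $z$ by a path in $Y$ that had length at most $K^q$ outside $U_q$ when $Y$ was opened. The rest of the path lies in pieces or in older new balls of lower level. By (F1) these balls are contained in $Y$, so the values taken there are inherited. The other side is symmetric. □

The next lemma shows that the purchases for $B$ prevent large new balls near a served bead.

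**Lemma 7.** *If $Q$ serves the clean bead at $p$, then every new ball that meets this bead has size at most $\rho(p)/16$.*

*Proof.* Write $\rho=\rho(p)$. Suppose that a new ball with center $z$ and size $K^q>\rho/16$ meets the bead at $u$. There is a path from $u$ through $p$ to $Q$ that has $D$-length at most $6\rho$ and stays within distance $4\rho$ of $p$.

Since $p$ is clean, every piece on this path has width less than $800\rho<K^{q+1}$. These pieces therefore consist of balls of level at most $q$. Follow the path until it meets one of these balls of level exactly $q$, or reaches $Q$. This part has length at most $6\rho<96K^q$ outside $U_q$.

When $z$ opened its ball, it was thus within $d_q$-distance $98K^q$ of a center of level $q$ or of a point of $Q$. All of $Q$ is connected to $x$, and so lies in a $q$-component by (F2). Both alternatives contradict (F3). □

### 4.1 Regions of low demand

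Where $\psi$ is small, much of any path stays fresh.

**Lemma 8.** *Suppose that $Q$ serves the clean bead at $p$, and write $\rho=\rho(p)$. Every simple path that passes through $p$ and leaves the bead has length at least*

$$\tfrac38\rho-5\,\psi(p,\rho/2)$$

*in the intersection of the bead with the fresh part of $B$.*

*Proof.* Let $f=\min\{D(p,\cdot),\rho/2\}$. Let $J$ be the set in (1) whose measure is $\psi(p,\rho/2)$. Let $S_q$ consist of $J$, the finitely many values of $f$ on pieces, and the values of $f$ on new balls of level less than $q$.

We bound $|S_{q+1}\setminus S_q|$. By Lemma 7, only levels with $K^q\le\rho/16$ contribute. Consider a new ball of such a level, with center $z$. Since $r_z\ge K^q$, either $f(z)=\rho/2$, or $f(z)$ lies in a component of $J$ of length at least $K^q$.

By Lemma 6, the image of the ball has measure at most $K^q$ outside $S_q$ on each side of $f(z)$. Now take all the balls of level $q$ that belong to one component of $J$. This component lies in $S_q$, and on each side of it their images are nested. Together these balls therefore add at most $2K^q$. In the same way, the balls with $f(z)=\rho/2$ together add at most $K^q$.

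Summing over $q$, a component of $J$ of length $\ell$ adds at most $4\ell$, and the endpoint $\rho/2$ adds at most $\rho/8$. Hence

$$|S_i|\le5|J|+\rho/8.$$

The path takes every value in $[0,\rho/2)$. Values outside $S_i$ can be taken only at fresh points of the bead. The claim follows because $f$ is 1-Lipschitz. □

### 4.2 Regions of high demand

Where $\psi$ is large, so is $\mu_B$.

**Lemma 9.** *Suppose that $Q$ serves the clean bead at $p$. Write $\rho=\rho(p)$ and $W=\{u:D(p,u)<2\rho\}$. Then*

$$\psi(p,\rho)\le4\mu_B(W).$$

*Proof.* Let $f=\min\{D(p,\cdot),2\rho\}$. Consider the connected components $T$ of $F\cup U_i^*$ that contain a future terminal within distance $\rho$ of $p$. There are two cases.

*Case 1: every such $T$ lies in $W$.* Let $g$ be 1-Lipschitz and constant on each piece in $T$. We claim that

$$|g(T)|\le2\mu_B(T). \tag{3}$$

The pieces contribute finitely many values, and the fresh part of $F\cap T$ contributes at most its length. Add the new balls in $T$ in the order in which they were opened. A ball that is not charged under type 1 adds no points. A ball charged under type 1 adds values of measure at most twice its size, by Lemma 6. This proves (3).

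Next we show that every future terminal $z\in T$ has $r_z\le\mu_B(T)$. Suppose that $r_z=K^q>0$.

- If $T$ contains a ball with level in $[q,i)$, take one whose level is highest below $i$. This ball is charged to $B$ under type 2, which gives the claim.
- Otherwise the function $g=d_q(z,\cdot)$, taken when $B$ was opened, is constant on each piece in $T$. The partner of $z$ lies in $T$, because $F$ connects the two. So $|g(T)|>100K^q$, and the claim follows from (3).

The intervals in (1) that come from $T$ thus lie within distance $\mu_B(T)$ of the interval $f(T)$. By (3), their union has measure at most $4\mu_B(T)$. Summing over $T$ proves the lemma in this case.

*Case 2: some such $T$ leaves $W$.* Then $f$ takes every value in $(\rho,2\rho)$ on $T$. Consider only the new balls that meet $W$. Call such a ball *inner* if it lies in $W$, and *outer* otherwise. The images of the outer balls are intervals ending at $2\rho$, so they are nested.

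A *descent* is a sequence of these balls in which each ball after the first meets its predecessor and is older than it. We claim that every descent has total size at most $\rho/8$.

Between two balls of equal level in a descent there must be one of higher level. Otherwise, take two such balls with only lower levels between them. By (F1), the younger of the two contains all the balls between them. It therefore meets the older one, contrary to (F3).

It follows that if the highest level in the descent is $j$, then at most $2^{j-q}$ of its balls have level $q$. By Lemma 7, the total size is at most

$$\sum_{q\le j}2^{j-q}K^q\le2K^j\le\rho/8. \tag{4}$$

Let $S$ consist of the values of $f$ on pieces, together with the values that are not inherited on each inner ball charged under type 1. By Lemma 6, $|S|$ is at most twice the total size of those balls.

Suppose that an inner ball $Y$ takes a value $v\notin S$. Then an older new ball meeting $Y$ also takes $v$. If $Y$ is charged under type 1, this holds because $v$ is inherited. Otherwise it holds because $Y$ was already covered by pieces and older new balls. Repeating this step gives a descent from $Y$ to an outer ball that takes $v$.

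Now let $Y$ be an outer ball. We show by induction on its opening time that $|f(Y)\setminus S|$ is at most twice the total size of some descent starting at $Y$.

By Lemma 6, the values that are not inherited contribute at most twice the size of $Y$. Consider any other value in $f(Y)\setminus S$ below $2\rho$. By the definition of inherited values and the preceding observation, it is taken by an older outer ball that can be reached from $Y$ by a descent. If there are such values, the outer ball $Y'$ with the largest image among these takes all of them. Appending the descent for $Y'$ to a descent from $Y$ to $Y'$ completes the induction.

By (4) and nesting, all outer balls together take values of measure at most $\rho/4$ outside $S$. Every value in $(\rho,2\rho)$ is taken on the fresh part of $F$ in $W$, or lies in $S$, or is taken by an outer ball. Hence

$$\rho\le2\mu_B(W)+\rho/4.$$

The lemma follows because $\psi(p,\rho)\le\rho$. □

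### 4.3 Proof of Theorem 4

Condition on the run up to the opening of a ball $B$, and on a set of accurate samples for $B$. Given the history, the true future is independent of these samples and of the chains.

Call a clean bead of the trimmed chain $\Gamma_l$ *private* if $Q^{-l}$ does not serve it. Let $R_l$ be the sum of $\rho(p)$ over these beads. The trimmed chain has total radius at least $\delta/4$. Its beads that belong to pieces have total radius at most

$$\frac{w_B}{100}+2\sigma|V|\le\frac{w_B}{100}+\frac\delta8.$$

Therefore, for every $l$,

$$\frac\delta{16}\le L(\Gamma_l,Q^{-l})+R_l+\frac{w_B}{200}. \tag{5}$$

We bound the first two terms in expectation.

*The served beads.* After serving the current request, the fractional algorithm supports a unit flow from $x$ to its partner. Decompose this flow into a distribution on simple paths $P$ with $\Pr[e\in P]\le\xi_e$. This distribution depends only on the history, because the fractional algorithm is online.

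Fix $P$ and the chains. By Lemma 8 and (2), the expected fresh length of $P$ in each served bead of $\Gamma_P$ is at least $\rho(p)/4$. Every point lies in at most two beads of $\Gamma_P$. So the expected length of $P$ in the fresh part of $B$ is at least $L(\Gamma_P,Q)/8$. Averaging over $P$ and the chains, and applying Lemma 2, gives

$$\mathbb E\,L(\Gamma_l,Q^{-l})\le8\,\mathbb E\,m_B+\frac\delta{100}. \tag{6}$$

*The private beads.* The point $x$ serves every bead with $\rho(p)=\delta/8$. So the second inequality of (2) applies to every private bead. Each private bead is also served by $Q$, which contains its center.

Private beads of different chains are disjoint, because their centers satisfy

$$D(p,p')>4\max\{\rho(p),\rho(p')\}.$$

Every point thus lies in at most two private beads. Lemma 9 and (2) give

$$\mathbb E\sum_{l=1}^kR_l\le60\cdot4\cdot2\cdot\mathbb E\,\mu_B(B)=480\,\mathbb E\,\mu_B(B). \tag{7}$$

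Average (5) over $l$, and use (6) and (7). Note that $1/16-1/100>1/20$, and that the samples are accurate with probability at least $1/2$. Conditioning only on the run up to the opening of $B$, we obtain

$$\frac\delta{40}\le\mathbb E\Bigl[8m_B+\frac{480}k\,\mu_B(B)+\frac{w_B}{200}\Bigr].$$

There are finitely many occasions on which a ball might be opened, one for each step, level and terminal. Sum the inequality over them, weighted by the indicator that a ball is opened, and take expectations. Writing $\mathrm{OPT}$ for $\mathrm{OPT}(\mathcal D)$, Lemmas 3 and 5 give

$$\frac{\mathbb E\Lambda}{40}\le8\,\mathrm{OPT}+\frac{480}{10^5}\bigl(2\,\mathrm{OPT}+2\,\mathbb E\Lambda\bigr)+\frac{\mathbb E\Lambda}{200}.$$

Hence $\mathbb E\Lambda\le800\,\mathrm{OPT}$, and the bound on the cost follows from Lemma 3.

It remains to check the running time. The number of levels is logarithmic in the total edge length. All distances are shortest-path distances in subdivisions of $G$, and all endpoints can be taken on a fixed rational grid of polynomial bit length. Within one outside call of Join, at most $|V|+2$ calls of each level do anything, since each merges two components. Prepare takes polynomial time by Lemma 2. □

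## 5 Consequences

### 5.1 Inaccurate forecasts

Algorithm $\mathcal A$ produces a feasible solution whatever the simulator returns. If the simulator gives no valid answer, we use the empty continuation.

**Corollary 10.** *For fixed edge costs, there is a randomized polynomial-time algorithm with both of the following guarantees.*

1. *On every input and with every simulator, its cost is $O(\log n)\cdot\mathrm{OFF}$.*
2. *If the input is drawn from $\mathcal D$ and the simulator has error at most $1/200$, its expected cost is $O(\mathrm{OPT}(\mathcal D))$.*

*Proof.* Theorem 4 of [16], with $\gamma=2$, combines two online algorithms for this problem into one that costs at most twice the cheaper of the two on every input. Apply it, for each outcome of the random choices, to $\mathcal A$ and the $O(\log n)$-competitive algorithm of [3]. □

### 5.2 Fractional algorithms

**Corollary 11.** *Fix an undirected graph with fixed edge costs, a number $n$, and a fractional online algorithm $\mathcal O$. There is a randomized integral online algorithm whose expected cost on each sequence of at most $n$ requests is at most $C$ times the cost of $\mathcal O$ on that sequence.*

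*Proof.* There are finitely many sequences and finitely many deterministic integral algorithms. Consider the zero-sum game whose payoff is the cost of the algorithm minus $C$ times the cost of $\mathcal O$. By Theorem 4, every distribution on sequences has a response with nonpositive expected payoff. The claim follows from the minimax theorem. □

This argument gives no polynomial bound on the running time.

### 5.3 Rising prices

Suppose now that an edge bought at step $t$ costs its length times a price factor. The factor is the same for all edges, is known in advance, and is nondecreasing in $t$. It starts at 1, ends at $\lambda$, and takes $s$ distinct values. This includes the $s$-stage model of [10, 11] with known inflation factors. We reduce it to fixed prices by a variant of boosted sampling [11].

**Theorem 12.** *In this model, given an exact simulator, there is a randomized algorithm whose expected cost is $O(\min\{s,1+\log\lambda\})$ times that of the best online algorithm. It runs in time polynomial in $\lambda$ and the input size.*

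*Proof.* Round the factors up to powers of two, losing a factor of at most 2. Let the resulting values be $1=\lambda_0<\dots<\lambda_{H-1}$, so that $H\le\min\{s,2+\log_2\lambda\}$. Call the steps with factor $\lambda_j$ *epoch* $j$.

Build a random tree. Its root holds a sample of epoch 0. Each node at depth $j-1$ has $\lambda_j/\lambda_{j-1}$ children. These hold independent samples of epoch $j$, conditioned on the samples at their ancestors. There are $\lambda_j$ nodes at depth $j$.

Reading the tree in preorder gives an input with at most $2\lambda n$ steps. Let $\mathcal D'$ be its distribution. An exact simulator for $\mathcal D'$ is obtained by completing the tree with the given simulator.

Run the best online algorithm for the rounded prices along every root-to-leaf path, and take the union of its purchases. This is an online algorithm for $\mathcal D'$. At fixed prices, its expected cost is at most

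$$\sum_j\lambda_j\cdot\mathbb E[\text{length bought in epoch }j].$$

So $\mathrm{OPT}(\mathcal D')$ is at most the optimum with rounded prices.

Our algorithm chooses a uniformly random leaf and places the real input on the path to that leaf. It feeds the tree to $\mathcal A$ in preorder, stopping after that leaf, and buys what $\mathcal A$ buys. The subtrees of the earlier siblings of the real node at depth $j$ are sampled and processed at the end of epoch $j-1$.

For the analysis, complete the tree and the run of $\mathcal A$ with further samples. The completed run has the same distribution for every choice of leaf, so it is independent of that choice. Its expected length is at most $C\cdot\mathrm{OPT}(\mathcal D')$.

A purchase made at a node $v$ is paid for at price $\lambda_j$ only if the chosen path contains the depth-$j$ node on the path from the root to $v$. This has probability $1/\lambda_j$. Summing over $j$, each unit of length costs at most $H$ in expectation. The expected total cost is therefore at most $HC\cdot\mathrm{OPT}(\mathcal D')$. □

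## 6 Conclusion

For the generalized Steiner tree problem with fixed edge costs, the constant ratio that [16] obtains from a correct estimate extends to arbitrarily correlated forecasts, with the best online algorithm as the benchmark. Approximate conditional samples suffice, and the worst-case ratio remains logarithmic.

Three questions remain. Can the constant be made small? Can the rounding in Corollary 11 be done in polynomial time? Is there a constant ratio for Steiner forest when prices rise over arbitrarily many stages?

## A Proof of Lemma 1

We count only the calls whose endpoints are not already connected. Let $N_q$ be the number of such calls at level $q$, and let $e_q$ be the number of them made from outside Join. Let $n_q$ be the number of balls of level $q$.

Consider a call at level $q+1$. Each of its recursive calls corresponds to a separate stretch of its path, and the interior of that stretch meets no ball of level $q$. The stretch therefore has the same length outside $U_q$ as outside $U_{q+1}$. By (F1), extending it to the centers at its ends adds at most $2K^q$.

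The distances of the recursive calls thus sum to at most the distance of the parent call, plus $2K^q$ for each recursive call. Calls at level 0 buy exactly their distance. So the total length bought is at most the sum of the distances of the outside calls, plus $2\sum_qN_qK^q$.

Apart from the first and the last, each recursive call connects two centers of level $q$, and so merges two $q$-components. Calls of the same level are never nested. Hence there are at most $n_q$ calls of this kind, and

$$N_q\le e_q+2N_{q+1}+n_q.$$

Multiplying by $K^q$, summing over $q$ and using $K\ge4$, we get

$$\sum_qN_qK^q\le2\sum_qe_qK^q+2\Lambda,$$

which proves the lemma. □
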